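# Order-Free Cascade Sensitivity and Gamma-Tree Copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cascade sensitivity measures propagate a stress from one risk factor to the others through a Rosenblatt transform. The indirect effects generally depend on the order in which the factors are listed. We study the copulas for which they do not, assuming throughout that the support is a box and that the Rosenblatt transforms are real-analytic diffeomorphisms. These *order-free* copulas are exactly those whose cascade sensitivities can be computed by propagating the stress pair by pair. They satisfy the simplifying assumption of every vine, and the standard examples are the Gaussian, t and Clayton copulas. We construct a much larger family, built from trees of gamma variables, and prove a converse. Let there be at least three factors, with a connected dependence graph. Suppose that two factors are independent, or that one factor splits the others into two conditionally independent groups, or that one factor has a Gaussian or Clayton copula with each of the others. Then the copula is order-free if and only if, up to reflections, it is Gaussian or that of a gamma tree. The classification remains open when none of these three conditions holds.

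**Key words:** Sensitivity analysis, cascade sensitivity, Rosenblatt transform, vine copulas, simplifying assumption, credit risk.

## 1. Introduction

When the inputs of a model are dependent, a stress on one of them affects the output both directly and through the others. The cascade sensitivity of Pesenti et al. (2021) accounts for both effects. It writes the inputs as functions of the stressed factor and of independent noise, using the transform of Rosenblatt (1952), and differentiates a risk measure of the output. Pesenti et al. (2023) extend this approach to discontinuous models and decompose the sensitivity into one contribution per risk factor.

A Rosenblatt transform requires an ordering of the factors. The total sensitivity does not depend on that ordering. On this ground, Pesenti et al. (2023, Section 3) compute each contribution from a bivariate copula alone, which makes the method practical in high dimensions. However, this shortcut uses a different ordering for each contribution, and the results need not add up to the total. We ask for which dependence structures the shortcut is exact.

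The question is closely related to the *simplifying assumption* for vine copulas, under which conditional copulas do not vary with the conditioning values (Hobæk Haff et al. 2010). Stöber et al. (2013) show, under mild conditions, that it singles out the Clayton family among Archimedean copulas, and the Gaussian and t families among normal scale mixtures. These three families are the known simplified models listed in the survey of Nagler (2024, Section 3.1.1). Mroz et al. (2021) show that all empirical copulas are simplified, so any classification needs a regularity assumption.

In this work, we construct a new family of such models and prove that it is exhaustive in a large nonparametric class. A *gamma tree* places independent gamma variables on the nodes of a tree. Its factors are the ratios along the edges, together with clusters of variables scaled by a node. The t and Clayton copulas correspond to a single node. Our main result, Theorem 3, shows that among analytic copulas with full support and a connected dependence graph, one independent pair leaves only Gaussian copulas and gamma trees. Two alternative hypotheses give the same conclusion. In particular, we determine all such one-factor and Markov-tree copulas, with no parametric or symmetry assumption on their bivariate building blocks.

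The construction rests on the classical independence of the sum and the ratio of two gamma variables (see Lukacs 1955). One step of the converse, Lemma 3, is close to the classification by Zhang and Hyvärinen (2009) of pairs that follow an additive noise model in both directions. For three factors, order-freeness is a braid relation between independence-preserving maps. Sasada and Uozumi (2024) study rational maps with these properties.

Section 2 characterises order-free cascades, and Section 3 introduces gamma trees. Section 4 states the classification, which Section 5 applies to factor models of credit risk. All proofs are in Appendix A.

## 2. Cascade Stresses

### 2.1. Risk Factors

Let $X=(X_1,\dots,X_d)$ take values in a product of open intervals $I_1\times\dots\times I_d$. Write $f$ for its density, $f_j$ for the marginal densities, and $F_{j|S}$ for the conditional distribution function of $X_j$ given $X_S$. The Rosenblatt transform of an ordering $(i_1,\dots,i_d)$ is $(F_{i_1},F_{i_2|i_1},\dots,F_{i_d|i_1\dots i_{d-1}})$.

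**Assumption 1.** Every Rosenblatt transform is a real-analytic diffeomorphism from $I_1\times\dots\times I_d$ onto $(0,1)^d$.

We call such vectors *regular*. A *coordinate* on a factor is an analytic diffeomorphism of $I_j$ onto an interval, increasing or decreasing. Two vectors are *equivalent* if they have the same law after a change of coordinate on each factor.

The *dependence graph* joins $i$ and $j$ when $X_i$ and $X_j$ are not independent. The *velocity*

$$v_{ij}(x_i,x_j)=-\frac{\partial_iF_{j|i}}{\partial_jF_{j|i}} \tag{1}$$

is the rate at which a conditional quantile of $X_j$ moves with $x_i$. It vanishes identically exactly when $X_i$ and $X_j$ are independent.

### 2.2. Order-Free Cascades

A *stress* on $X_i$ is a family of increasing bijections $\kappa_\varepsilon$ of $I_i$, $\varepsilon\ge0$, with $\kappa_0$ the identity and with derivative $\mathfrak K$ at $\varepsilon=0$. Given an ordering that starts with $i$, the *cascade stress* replaces $X_i$ by $\kappa_\varepsilon(X_i)$ and keeps the other Rosenblatt variables fixed. The *pairwise stress* also replaces $X_i$ by $\kappa_\varepsilon(X_i)$, but replaces each other $X_j$ by

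$$F_{j|i}^{-1}\big(U_{j|i}\,\big|\,\kappa_\varepsilon(X_i)\big),\qquad U_{j|i}=F_{j|i}(X_j|X_i). \tag{2}$$

It moves $X_j$ at rate $\mathfrak K(X_i)v_{ij}$, and so implements the bivariate shortcut.

For a loss $L$ that is a function of $X$, the *cascade* and *pairwise sensitivities* are the derivatives at $\varepsilon=0$ of a risk measure of the stressed loss. We use Expected Shortfall, $\mathrm{ES}_\alpha(L)=(1-\alpha)^{-1}\int_\alpha^1F_L^{-1}(u)\,du$.

**Theorem 1 (Order-Free Cascades).** *For a regular vector $X$, the following are equivalent.*

*(i) For every $i$ and every stress on $X_i$, the cascade-stressed vector is the same for all orderings starting with $i$.*

*(ii) For every factor, stress, bounded loss and $\alpha\in(0,1)$, the cascade and pairwise sensitivities of $\mathrm{ES}_\alpha$ agree whenever both exist.*

*(iii) For every $i$, the vector $(U_{j|i})_{j\ne i}$ is independent of $X_i$.*

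*(iv) For every $S$, the conditional copula of the remaining factors given $X_S=x_S$ does not depend on $x_S$.*

*Two regular laws with these properties and the same bivariate margins coincide.*

We call such vectors *order-free*. For them the two stressed vectors are identical, so the shortcut is exact for every loss and every risk measure. By (iv), they are simplified for every vine.

The shortcut is therefore valid when the joint copula is Gaussian, t or Clayton. By Stöber et al. (2013), it fails for the other regular Archimedean copulas with dependent factors in dimension $d\ge3$, such as the Frank copula. This does not affect sensitivity formulas that use one Rosenblatt transform throughout.

## 3. Gamma Trees

Write $\Gamma(a)$ for the gamma law with shape $a$ and rate 1. A *power variable* $W$ of shape $a$ has density proportional to $\exp(-|w|^{1/a})$. It is either *positive*, on $(0,\infty)$ with any $a>0$, or *signed*, on $\mathbb R$ with $1/a$ an even integer. Its *energy* $T=|W|^{1/a}$ has law $\Gamma(a)$. *Scaling* by $\lambda>0$ maps $w$ to $\lambda^aw$.

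Take two independent power variables, not both signed. The orbits of joint scaling form an interval. The *angle* of the pair is the monotone parametrisation of this interval that is uniformly distributed on $(0,1)$. It is unique up to $p\mapsto1-p$, and it is independent of the total energy. Total energy and angle form an analytic coordinate system.

**Definition 1 (Cluster).** A *cluster* is one of the following.

1. A single power variable.
2. A centred nonsingular Gaussian vector with variances $1/2$. Its components are signed power variables of shape $1/2$.
3. A *twisted pair* $(W_1,W_2)$. This means that there are two pairs $(W_1,W_2')$ and $(W_1',W_2)$, each consisting of independent power variables that are not both signed, which have the same total energy and the same angle. For fixed $W_1$, the map $W_2'\mapsto W_2$ is required to be a diffeomorphism between the supports, and likewise with the indices exchanged.

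A twisted pair is specified by its sign types, an orientation of the angle, and four shapes with $a_1+a_2'=a_1'+a_2$. If all four variables are positive, any such shapes are admissible. Indeed, orient the angle so that the energy share of $W_2$ decreases as that of $W_1$ increases. Then $T_2/T_1$, $T_2'/T_1$ and $T_1'/T_2$ are each a diffeomorphism from the angle interval onto $(0,\infty)$.

**Definition 2 (Gamma Tree).** Take a finite tree. Attach to each node $K$ a variable $G_K\sim\Gamma(\nu_K)$ and finitely many clusters. A *gamma tree* consists of the following factors:

- the ratio $G_{K'}/G_K$, for each edge $KK'$;
- the variable $W_j/G_K^{a_j}$, for each member $W_j$ of a cluster attached to $K$;
- optionally, at one node $K$, one *gauge*. This is either the factor $1/G_K$, or the two factors $T_1/G_K$ and $T_2/G_K$ with $T_1,T_2$ countermonotone gamma variables.

The node variables, the clusters and the pair $(T_1,T_2)$ are mutually independent.

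**Theorem 2 (Gamma Trees).** *Every gamma tree is regular and order-free.*

One node with a Gaussian cluster gives the t copula with $2\nu$ degrees of freedom. One node with single positive variables gives the inverted Dirichlet law (Tiao and Guttman 1965). Its survival copula is Clayton when all shapes equal 1. The next two examples are of a different kind.

**Example 1.** Let $X_j=G_j/G_{j-1}$, with independent gamma variables $G_0,\dots,G_d$. The dependence graph is a path. For every ordering, a cascade stress on $X_j$ moves only its neighbours, at rates

$$\frac{\partial\log X_{j-1}}{\partial\log X_j}=-\frac{X_j}{1+X_j},\qquad \frac{\partial\log X_{j+1}}{\partial\log X_j}=-\frac1{1+X_j}.$$

**Example 2.** For $a,\nu>0$, put $H=(x^a+y^a)^{1/a}$. The density on $(0,\infty)^3$ proportional to

$$(xy)^{a-1}H^{1-a}z^{\nu+a}e^{-z(1+H)}$$

comes from a twisted pair and a gauge. Property (iii) can be checked by hand. Given $z$, the pair $(zx,zy)$ has a fixed law. Given $x$, so has the pair $\big((H-x)/(1+x),\,z(1+x)\big)$. The case of $y$ is symmetric.

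## 4. Classification of Order-Free Copulas

The connected components of the dependence graph of a regular order-free vector are mutually independent. To see this, note that the product of their laws is order-free and has the same bivariate margins, and apply Theorem 1. Every regular pair is order-free. It thus suffices to consider connected graphs with $d\ge3$.

**Theorem 3 (Classification).** *Let $X$ be regular, with $d\ge3$ and a connected dependence graph. Assume at least one of the following.*

*(a) Two of the factors are independent.*

*(b) For some $i$, the other factors can be divided into two nonempty groups that are conditionally independent given $X_i$.*

*(c) For some $i$, each pair $(X_i,X_j)$ has a Gaussian or a possibly reflected Clayton copula. The family and parameter may depend on $j$.*

*Then $X$ is order-free if and only if it is equivalent to a Gaussian vector or to a gamma tree.*

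Under (a) or (b), no form is assumed for the copula, yet only finitely many parameters survive. The theorem also restricts the graph. In the non-Gaussian case it consists of cliques joined along a tree, with each factor in at most two cliques.

Although a t copula has no independent pair, it is a margin of a gamma tree that has one. This leads to a characterisation of the whole family.

**Corollary 1 (Extension).** *Let $X$ be regular, with $d\ge2$ and a connected dependence graph. Then $X$ is equivalent to a Gaussian vector or a gamma tree if and only if it is a subvector of a regular order-free vector whose dependence graph is connected and not complete.*

## 5. Application to Factor Models of Credit Risk

In a one-factor credit model, obligor $j$ defaults when $X_j$ falls below a threshold. The $X_j$ are conditionally independent given a systematic factor $Z$. The copulas linking them to $Z$ may be arbitrary and may differ between obligors.

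**Corollary 2 (One-Factor Models).** *Let $(X_1,\dots,X_m,Z)$ be regular, with $m\ge2$. Let the $X_j$ be conditionally independent given $Z$, and let none be independent of $Z$. The vector is order-free if and only if it is equivalent to a Gaussian one-factor model or to*

$$\big(W_1/G^{a_1},\dots,W_m/G^{a_m},\,G\big),$$

*where the power variables $W_j$ and the gamma variable $G$ are independent.*

In every other such model, the bivariate shortcut gives a wrong Expected Shortfall sensitivity for some stress and some bounded loss. One ordering must then be used for all contributions.

## 6. Conclusion

For regular copulas, cascade sensitivities can be computed pair by pair exactly when all conditional copulas are constant. Gamma trees provide many such copulas. Together with Gaussian copulas, they are the only ones under the hypotheses of Theorem 3.

We have not classified the copulas with a complete dependence graph that satisfy neither (b) nor (c). We do not know whether that case contains anything other than Gaussian copulas and gamma trees. Non-analytic copulas, and those with restricted support such as the Dirichlet copula, are also outside our results.

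## Appendix A. Proofs

We repeatedly use two consequences of analyticity. An identity on an open set extends to the whole connected domain. If a product vanishes identically, so does one of its factors.

Put $v_{ii}=1$ and

$$\xi_i=\sum_jv_{ij}\partial_j,\qquad \Delta_{ij}=1-v_{ij}v_{ji},\qquad M=(v_{ij}).$$

We use the same symbols for subvectors. A change of coordinates multiplies $\xi_i$ by a function of $x_i$. Divergences are taken with respect to the law of the vector at hand, so $\operatorname{div}\xi=f^{-1}\sum_j\partial_j(f\xi^j)$. Recall that $\operatorname{div}[\xi,\eta]=\xi\operatorname{div}\eta-\eta\operatorname{div}\xi$.

### A.1. Proof of Theorem 1

Property (iii) passes to subvectors and holds for every pair.

**Lemma 1.** *Let $X$ be regular and satisfy (iii). Let $i,j,k$ be distinct.*

*(a) $\Delta_{ij}\not\equiv0$.*

*(b) We have*
$$\operatorname{div}\xi_i=(\log f_i)'. \tag{3}$$

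*(c) $\xi_iF_{k|S}=0$ whenever $i\in S$ and $k\notin S$. The velocities $v_{jk|i}$ of the conditional law given $X_i$ satisfy*
$$v_{jk|i}=\frac{v_{jk}-v_{ji}v_{ik}}{\Delta_{ij}}, \tag{4}$$
$$\xi_iv_{jk|i}=(\partial_kv_{ik}-\partial_jv_{ij})\,v_{jk|i}. \tag{5}$$

*(d) The conditional law given $X_i$ is regular and satisfies (iii).*

*(e) $\det M\not\equiv0$. Hence a function annihilated by all $\xi_i$ on a connected open set is constant.*

*Proof.* (a) Suppose $\Delta_{ij}\equiv0$. Then $v_{ij}$ has no zero, and $F_{j|i}$ and $F_{i|j}$ have the same level curves. So $U_{j|i}$ is independent of $X_j$ as well as of $X_i$. Given $U_{j|i}=u$, the variable $X_j$ is a monotone function of $X_i$, with a fixed direction, that maps one marginal law to the other. This function cannot depend on $u$, which contradicts the existence of a density.

(b) By (iii), $f=f_i\cdot c\big((F_{j|i})_j\big)\prod_{j\ne i}\partial_jF_{j|i}$ for a fixed copula density $c$. We have $\xi_iF_{j|i}=0$. Differentiating this in $x_j$ gives $\xi_i\log\partial_jF_{j|i}=-\partial_jv_{ij}$, and (3) follows.

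(c) By (iii), $F_{k|S}$ is a function of the $F_{l|i}$, $l\ne i$, so $\xi_i$ annihilates it. For $V=F_{k|ij}$ we have $v_{jk|i}=-\partial_jV/\partial_kV$. Eliminating $\partial_iV$ from $\xi_iV=\xi_jV=0$ gives (4). Differentiating $\xi_iV=0$ in $x_j$ and in $x_k$ gives (5).

(d) Regularity is immediate. Consider the conditional copula density of the other factors given $(x_i,x_j)$. By (iii) at $i$, it depends on $(x_i,x_j)$ only through $F_{j|i}$. By (iii) at $j$, it depends on them only through $F_{i|j}$. It is therefore annihilated by $\xi_i$ and $\xi_j$, and does not depend on $(x_i,x_j)$ by (a).

(e) Let $\hat M$ be the velocity matrix given $X_1$. By (4) and the Schur complement formula, $\det M=\det\hat M\prod_{j>1}\Delta_{1j}$. Use (a), (d) and induction. ∎

*Proof of Theorem 1.* (i)⇒(ii). If $j$ is second in the ordering, the stressed $X_j$ is given by (2). Under (i), the cascade and pairwise stresses therefore coincide.

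(ii)⇒(iii). Let $\kappa_\varepsilon$ be the flow of a smooth, compactly supported $\mathfrak K\ge0$. Let $L$ be the indicator that $(X_j)_{j\ne i}$ lies in a compact rectangle $R$ of probability less than $1-\alpha$. For small $\varepsilon$, $\mathrm{ES}_\alpha$ is the stressed probability of $R$ divided by $1-\alpha$.

Let $c_x$ be the conditional copula density given $X_i=x$. Under the pairwise stress, the probability of $R$ is

$$\int f_i(x)\int_R c_x\Big(\big(F_{j|i}(z_j|\kappa_\varepsilon(x))\big)_j\Big)\prod_{j\ne i}f_{j|i}(z_j|\kappa_\varepsilon(x))\,dz\,dx.$$

Under the cascade stress, $c_x$ is replaced by $c_{\kappa_\varepsilon(x)}$. Both expressions are differentiable in $\varepsilon$ by compactness. The two sensitivities differ by

$$\frac1{1-\alpha}\,\mathbb E\Big[\mathfrak K(X_i)\,L\;\partial_x\log c_x\big((U_{j|i})_j\big)\big|_{x=X_i}\Big].$$

Varying $\mathfrak K$ and $R$ gives $\partial_xc_x=0$, which is (iii).

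(iii)⇒(i). For any ordering starting with $i$, the other Rosenblatt variables are a fixed bijective function of $(U_{j|i})_j$. Keeping them fixed gives (2).

Lemma 1(d) and induction give (iii)⇒(iv), and the converse is trivial. Finally, if two such densities $f,\tilde f$ have the same bivariate margins, then (3) gives $\xi_i\log(f/\tilde f)=0$ for all $i$. Lemma 1(e) gives $f=\tilde f$. ∎

### A.2. Proof of Theorem 2

Fix a member $W_i$ of a cluster. The other members can be written as $W_k=\psi_k(W_i,W_k')$, where $W'$ is a cluster independent of $W_i$. Each $\psi_k$ is analytic, commutes with scaling, and is a diffeomorphism in its second argument. For Gaussian clusters this is linear regression. For twisted pairs it is the definition.

Consider vectors made of independent gamma trees and clusters. We show that for each factor $X_i$ there is such a vector $X'$, of dimension $d-1$ and independent of $X_i$, with

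$$X_j=\chi_j(X_i,X_j'),\qquad j\ne i,$$

where $\chi_j$ is analytic and a diffeomorphism in $X'_j$.The claim gives (iii) at once. It gives regularity by induction, because each $X_i$ has a positive analytic density. For a free-standing cluster, the claim is the property just stated. Four cases remain.

1. *$X_i=G_{K'}/G_K$.* The gamma variable $G'=G_K+G_{K'}$ is independent of $X_i$. Both $G_K$ and $G_{K'}$ are $G'$ times a function of $X_i$. Contract the edge, and give the new node the variable $G'$.

2. *$X_i=W_i/G_K^{a_i}$.* The gamma variable $G'=G_K+T_i=G_K(1+|X_i|^{1/a_i})$ is independent of $X_i$. Replace $G_K$ by $G'$, and the cluster by $W'$. Use that $\psi_k$ commutes with scaling.

3. *$X_i=T_1/G_K$ belongs to a countermonotone gauge,* with $T_2=m(T_1)$. Put $G'=G_K+T_1$, again independent of $X_i$. Then
$$T_2/G_K=(1+X_i)\,m\big(G'X_i/(1+X_i)\big)/G'.$$
For fixed $X_i$, this is a diffeomorphism of $(0,\infty)$ in the variable $1/G'$. Replace $G_K$ by $G'$, and take $1/G'$ as the new gauge.

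4. *$X_i=1/G_K$.* Delete the node $K$. Its clusters become free-standing. Each edge $KK'$ becomes the gauge $1/G_{K'}$ of the subtree containing $K'$. ∎

### A.3. Basic Edges

From now on, $X$ is regular and order-free.

Suppose $v_{ij}=\phi(x_i)e(x_j)$ with $\phi\not\equiv0$. Then the field $e\,\partial_j$ is *complete*, meaning that its flow exists for all times. Indeed, the quantile map between the conditional laws given $x$ and given $x'$ is its flow for time $\int_x^{x'}\phi$, and this map is defined on all of $I_j$.

Let $G\sim\Gamma(\nu)$. A *ratio coordinate of index $\nu$* on a factor is a function $t$ of one of two kinds.

- *Ordinary* ($\delta=1$): $t=|w|^{1/a}$, where $w$ is a coordinate distributed as $W/G^a$, with $W$ an independent power variable of shape $a$.
- *Frozen* ($\delta=0$): $t$ is a coordinate distributed as $1/G$.

Put $D=t\,\partial/\partial t$, $g=t/(\delta+t)$ and $\beta=\operatorname{div}D$. Then

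$$Dg=g(1-g),\qquad D\beta=-g(\nu+\beta). \tag{6}$$

Here $\nu+\beta$ equals $(\nu+a)/(1+t)$ in the ordinary case and $1/t$ in the frozen case. *Log coordinates* are $s=\log t$, restricted to $w>0$ if the factor is signed.

An edge $ij$ is a *ratio edge* if the two factors have ratio coordinates of a common index such that, in log coordinates, $v_{ij}=g_i$ and $v_{ji}=g_j$. For such an edge, (6) gives

$$\xi_i\log\Delta_{ij}=-g_ig_j. \tag{7}$$

By (3) and Lemma 1(a), the margins and velocities determine the law of a pair. A ratio edge therefore has the law of two factors with the same $G$ and independent numerators. A Clayton pair is an example.

An edge is *Gaussian* if its copula is Gaussian. It is *basic* if it is a Gaussian edge or a ratio edge.

**Lemma 2.** *Consider a law with a positive analytic density on an interval. Let $D=e\,\partial$ be complete, and let $g=\phi e\not\equiv0$, with $e,\phi$ analytic. Suppose (6) holds for some real $\nu$. Then $\nu>0$, and $D$ and $g$ come from a ratio coordinate of index $\nu$. It is frozen if $g\equiv1$, and equals $g/(1-g)$ otherwise.*

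*Proof.* We have $g'=\phi(1-g)$, so $1-g$ vanishes everywhere or nowhere.

If $g\equiv1$, then $e$ has no zero. So $D=t\partial_t$ for a coordinate $t$ onto $(0,\infty)$, and $\beta=-\nu+C/t$. Integrability gives $\nu,C>0$, and we rescale $t$ so that $C=1$.

Otherwise, $t=g/(1-g)$ is analytic, satisfies $Dt=t$, and never equals $-1$. On a component of $\{e\ne0\}$, completeness shows that $|t|$ runs through $(0,\infty)$. Hence $t>0$ there. By (6), $(\nu+\beta)(1+t)$ is a constant, which we call $\nu+a$. The density on the component is then proportional to $|t'|t^{a-1}(1+t)^{-a-\nu}$, so $a,\nu>0$.

The end of a component at which $t\to\infty$ is an end of the whole interval. So $e$ has at most one zero. At a zero, $t$ vanishes to an even order $n$, and positivity of the density forces $na=1$. Take $w=t^a$, with a change of sign at the zero if there is one. ∎

**Lemma 3.** *Suppose $v_{12}=\phi_1(x_1)e_2(x_2)$ and $v_{21}=\phi_2(x_2)e_1(x_1)$ are nonzero. Suppose also that $\omega=(\xi_1\log\Delta_{12})/v_{12}$ depends only on $x_2$. Then the edge $12$ is basic.*

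*Proof.* Put $D_j=e_j\partial_j$, $g_j=\phi_je_j$, and $\beta_j=\operatorname{div}D_j$ for the law of $X_j$. On a small rectangle where $g_1g_2\Delta_{12}\neq0$, choose coordinates with $D_j=\partial_j$. Let $\ell$ be the bivariate log density, with subscripts on $\ell$ denoting derivatives. Then (3) reads

$$\ell_1+g_1\ell_2=\beta_1,\qquad g_2\ell_1+\ell_2=\beta_2.$$

We claim that there are constants $c_1,c_2$ with

$$g_1'=g_1(c_1-c_2g_1),\qquad g_2'=g_2(c_2-c_1g_2). \tag{8}$$

The hypothesis says that $-g_1'/g_1=\omega/g_2+g_1(g_2'/g_2-\omega)$. If $g_1$ is nonconstant, then $\omega/g_2$ and $g_2'/g_2-\omega$ are constant, which gives (8).

Suppose $g_1$ is constant. Differentiating the equations for $\ell$ gives $\xi_1\ell_{22}=\xi_2\ell_{11}=0$ and $g_1\ell_{22}=g_2\ell_{11}=-\ell_{12}\not\equiv0$. So $q=\log|\ell_{11}|$ satisfies $\xi_2q=0$ and $\xi_1q=-g_1g_2'/g_2$. Hence both partial derivatives of $q$ depend only on $x_2$. It follows that $\partial_1q=-g_1g_2'/(g_2\Delta_{12})$ is a constant, $-c_1$. This gives (8) with $c_2=c_1/g_1$.

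By (8), $\xi_1\log\Delta_{12}=-c_1g_1g_2$. Inserting $\ell_2=(\beta_2-g_2\beta_1)/\Delta_{12}$ into $\xi_1\ell_2=0$ gives

$$\beta_1'/g_1+c_2\beta_1=\beta_2'/g_2+c_1\beta_2,$$

so both sides equal a constant. These identities hold globally, with primes read as $D_j$.

If $c_1=c_2=0$, the $g_j$ are nonzero constants, so the coordinates extend to $\mathbb R$. The $\beta_j$ are affine. Thus $\nabla\ell$ is affine, and the edge is Gaussian.

If $c_1=0\ne c_2$, then $\partial_1g_1=-c_2\phi_1g_1$ in the original coordinate, so $g_1$ has no zero. Along the complete flow, $D_1(1/g_1)=c_2$ forces $1/g_1$ to vanish somewhere, which is impossible. The case $c_2=0\neq c_1$ is symmetric.

If $c_1c_2\ne0$, rescale $e_1,e_2$ so that $c_1=c_2=1$. Lemma 2 shows that the edge is a ratio edge. ∎

**Lemma 4.** *Consider three factors, labelled $0,1,2$.*

*(a) Suppose $v_{10}=\phi_1(x_1)e(x_0)$ and $v_{20}=\phi_2(x_2)\bar e(x_0)$ are nonzero, and $e,\bar e$ are not proportional. Then some subinterval of $I_0$ has a coordinate onto $\mathbb R$ in which $e\partial_0$ and $\bar e\partial_0$ are affine fields. At least one of them has a zero there.*

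*(b) If $01$ and $02$ are edges and $X_1,X_2$ are independent, both edges are basic.*

*(c) If $01$ and $02$ are edges and $X_1,X_2$ are conditionally independent given $X_0$, both edges are basic. In a ratio edge among them, factor $0$ is frozen.*

*Proof.* (a) The fields $\xi_1$, $\xi_2$ and $[\xi_1,\xi_2]$ all annihilate $F_{0|12}$. Where $\Delta_{12}\ne0$, the bracket is therefore a combination of $\xi_1$ and $\xi_2$, with coefficients depending only on $(x_1,x_2)$. Its $x_0$-component shows that $e\partial_0$ and $\bar e\partial_0$ span a Lie algebra.

Commuting analytic fields on an interval are proportional, so this algebra has a basis with $[A,B]=A$. A finite-dimensional Lie algebra generated by complete vector fields consists of complete fields (Palais 1957). A component of $\{A\ne0\}$ thus has a coordinate $y\in\mathbb R$ with $A=\partial_y$ and $B=y\partial_y$. Two non-proportional affine fields cannot both be constant.

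(b) Apply (5) with $(i,j,k)=(1,2,0)$. It gives $\partial_0\log v_{10}=\partial_0\log v_{20}$. Both sides depend only on $x_0$, so $v_{10}$ and $v_{20}$ are products of functions of one variable. With $(i,j,k)=(1,0,2)$, it gives

$$\xi_1\log\Delta_{10}=v_{10}\,\partial_0\log(v_{10}v_{02}).$$

So $\partial_0\log v_{02}$ does not depend on $x_2$, and $v_{02}$ is a product. By symmetry, so is $v_{01}$. Lemma 3 applies to both edges.

(c) By (4), $v_{12}=v_{10}v_{02}$ and $v_{21}=v_{20}v_{01}$. The left sides do not involve $x_0$. Hence

$$v_{10}=\phi_1e,\qquad v_{02}=e_2/e,\qquad v_{20}=\phi_2\bar e,\qquad v_{01}=e_1/\bar e,$$

where $e,\bar e$ are functions of $x_0$ without zeros. By (a), $e/\bar e$ is constant. Then $\Delta_{01}$ does not depend on $x_0$, and Lemma 3 applies to the ordered pair $(0,1)$, with $g_0$ constant. The same holds for $(0,2)$. ∎

**Lemma 5.** *Two basic edges $01$ and $02$ are both Gaussian or both ratio edges. In the second case, let $t_0,\bar t_0$ be their ratio coordinates on factor $0$.*

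*(a) If $X_1,X_2$ are independent, then $\bar t_0=1/t_0$, and factor $0$ is ordinary and positive.*

*(b) If $X_1,X_2$ are dependent, then $\bar t_0=t_0$. In log coordinates,*
$$(\partial_1+\partial_2)(1-v_{12})=-g_1(1-v_{12}). \tag{9}$$

*Proof.* Write $v_{10}=\phi_1e$ and $v_{20}=\phi_2\bar e$. Suppose $e,\bar e$ are not proportional, and use the coordinate $y$ of Lemma 4(a). Say $e$ vanishes at $y_0$.

Then $01$ is a ratio edge with factor $0$ signed, and $t_0=C(y-y_0)^n$ with $n$ even. So $y$ covers all of $I_0$, and its density is proportional to $(1+C(y-y_0)^n)^{-\nu-a}$. If $\bar e$ has a zero, the same argument places it at the mode $y_0$, so the fields are proportional. If it has none, then $y$ is an affine function of a normal score or of $\log\bar t_0$. This contradicts the polynomial tails of $y$.

Thus $e,\bar e$ are proportional, and their flow coordinates on a component of $\{e\neq0\}$ are affinely related. In the Gaussian, ordinary and frozen cases, the second derivative of the log density is proportional to $1$, $\cosh^{-2}(s/2)$ and $e^{-s}$, respectively. In the frozen case it equals $-e^{-s}$. So the types agree, and for ratio edges either $\bar t_0=t_0$, or $\bar t_0=1/t_0$ with factor $0$ ordinary and positive.

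If $\bar t_0=t_0$, then in log coordinates $\xi_0=\partial_0+g_0(\partial_1+\partial_2)$ and $1-v_{12|0}=(1-v_{12})/\Delta_{01}$. Equations (5) and (7) give (9). In particular, $v_{12}\not\equiv0$.

It remains to show that $\bar t_0=1/t_0$ forces independence. In the log coordinates of $t_0,t_1,t_2$,

$$\xi_0=\partial_0+g_0\partial_1-(1-g_0)\partial_2,\qquad v_{12|0}=\frac{v_{12}+g_1(1-g_0)}{\Delta_{01}}.$$

The field $\xi_0$ annihilates $g_1(1-g_0)/\Delta_{01}$, so (5) gives $\xi_0v_{12}=-g_0g_1v_{12}$. Since $g_0$ is nonconstant, $v_{12}=C_1/(\delta_1+t_1)$. Likewise, $v_{21}=C_2/(\delta_2+t_2)$.

Suppose $C_1C_2\ne0$. By (4),

$$v_{20|1}=-\frac{t_2+P}{t_2+Q},\qquad P=C_2g_1,\quad Q=\delta_2-C_2v_{12}.$$

By (5), this is annihilated by $\partial_1+v_{12}\partial_2$. Comparing powers of $t_2$ gives $Q=\lambda P$ for a constant $\lambda$, and $(1-\lambda)(\partial_1P-v_{12}P)=0$. Either alternative yields $C_1=\delta_1=1$. By symmetry, $C_2=\delta_2=1$. But then $\xi_0,\xi_1,\xi_2$ all annihilate $s_0-s_1+s_2$, contradicting Lemma 1(e). ∎

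### A.4. Completing a Triangle

**Lemma 6.** *If $01$ and $02$ are Gaussian edges, then $(X_1,X_2)$ has a Gaussian copula.*

*Proof.* Use normal scores, so that $v_{0j}=v_{j0}=\rho_j\neq0$. Work in the $(x_1,x_2)$-plane, and put $E=\rho_1\partial_1+\rho_2\partial_2$. By (4) and (5), $Ev_{12}=Ev_{21}=0$, so $E$ commutes with $\xi_1$ and $\xi_2$.

The conditional median $\Phi$ of $X_0$ given $(x_1,x_2)$ satisfies $\xi_j\Phi=\rho_j$. By (3), $\xi_j\operatorname{div}E=-\rho_j$. By Lemma 1(e), $E\Phi$ is a constant $c$, and $\operatorname{div}E=-\Phi$ after adding a constant to $\Phi$.

The function $\theta_1=\Phi-\rho_1x_1$ depends only on $F_{2|1}$. The field $N=E-\rho_1\xi_1=(1-\rho_1^2)v_{02|1}\partial_2$ is complete for each $x_1$, and

$$N\theta_1=c-\rho_1^2,\qquad \operatorname{div}N=-\theta_1.$$

If $c=\rho_1^2$, then $v_{02|1}$ or $v_{20|1}=\partial_2\Phi$ vanishes identically. Either means conditional independence, so both vanish. By (4), $v_{12}=v_{21}=\rho_2/\rho_1$, and (3) shows that the pair is Gaussian. The case $c=\rho_2^2$ is symmetric.

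Otherwise, $(x_1,\theta_1)$ is a coordinate system onto $\mathbb R^2$ in which the law is Gaussian and $E$ is constant. Integrability gives $c>\rho_1^2$. The same holds for $(x_2,\theta_2)$. Each of the normal variables $R_j=cx_j-\rho_j\Phi$ labels the orbits of $E$ bijectively. So $R_2$ is a monotone, and hence affine, function of $R_1$. Thus $x_2$ is affine in $(x_1,\theta_1)$. ∎

For the rest of this subsection, factor $0$ is joined to all factors considered by ratio edges with the same coordinate $t_0>0$ and index $\nu$. Let $t_j$ be the ratio coordinates at the other ends. Call $jk$ *plain* if it is a ratio edge with coordinates $t_j,t_k$.

**Lemma 7.** *(a) If factor $1$ is frozen, then $12$ is plain, and $X_0,X_2$ are conditionally independent given $X_1$.*

*(b) If factors $1,2$ are ordinary, then $(w_1,w_2)$ has the law of $(W_1/G^{a_1},W_2/G^{a_2})$, with $G\sim\Gamma(\nu)$ independent of $(W_1,W_2)$. The pair $(W_1,W_2)$ is independent, or a Gaussian cluster, or twisted, or positive and countermonotone.*

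*(c) In case (b), under the conditional law given $X_1$, the pair $02$ is a ratio edge with coordinate $t_0/(1+t_1)$ on factor $0$. In the countermonotone case, factor $2$ is frozen in this edge.*

*Proof.* Work in the $(x_1,x_2)$-plane. Let $E=D_1+D_2$. Let $\eta_j$ be the multiple of $\xi_j$ whose $j$th component is $D_j$, and put $N_j=E-\eta_j$. Equation (9) says that

$$[E,\eta_j]=g_jN_j. \tag{10}$$

By (4), the field $v_{02|1}\partial_2$ equals $g_0N_1/\Delta_{01}$ when factor $0$ has its log coordinate. So $N_1$ is complete for each $x_1$.

Let $\Theta>0$ be the conditional median of $t_0$ given $(x_1,x_2)$. By Lemma 1, $\eta_j\Theta=g_j\Theta$ and $\operatorname{div}\eta_j=\beta_j$. From (6) and (10),

$$\eta_j(E\Theta)=g_j\Theta,\qquad \eta_j\operatorname{div}E=-g_j(\nu+\operatorname{div}E).$$

By Lemma 1(e), there are constants $c,c'$ with

$$\Theta-E\Theta=c,\qquad \Theta\,(\nu+\operatorname{div}E)=c'.$$

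*Factor 1 frozen.* Here $N_1\Theta=-c$. Completeness and $\Theta>0$ force $c=0$. So $N_1\equiv0$ or $\partial_2\Theta\equiv0$, which means that $v_{02|1}$ or $v_{20|1}$ vanishes. This is conditional independence, so both vanish. By (4), $v_{12}=1=g_1$ and $v_{21}=g_2$ in log coordinates. This proves (a).

*Both factors ordinary.* The function $\theta_1=\Theta/(1+t_1)$ depends only on $F_{2|1}$. The complete field $\hat N_1=(1+t_1)N_1$ satisfies

$$\hat N_1\theta_1=\theta_1-c,\qquad \operatorname{div}\hat N_1=c'/\theta_1-\nu-a_1.$$

Unless $\theta_1\equiv c$, Lemma 2 applies to the law of $X_2$ given $X_1$, with $g=\hat N_1\log\theta_1$ and index $\nu+a_1$. If $c=0$, it gives the frozen coordinate $\theta_1/c'$. If $c\ne0$, it gives the ordinary coordinate $\theta_1/c-1\ge0$, so $c>0$.

The exception $\theta_1\equiv c$ cannot occur. It would give $\theta_2/c-1=(1+t_1)/(1+t_2)-1$, which takes negative values. Part (c) now follows, since $g_0/((1+t_1)\Delta_{01})=\hat t_0/(\delta_0+\hat t_0)$ for $\hat t_0=t_0/(1+t_1)$. It remains to prove (b).

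*Case $c=0$.* Put $G=c'/\Theta$ and $W_j=w_jG^{a_j}$. The variable $G(1+t_j)\sim\Gamma(\nu+a_j)$ is independent of $w_j$. So $W_j$ is a power variable independent of $G\sim\Gamma(\nu)$. In the global coordinates $(G,W_j)$, the field $E$ moves only $G$. Hence $W_2$ is a monotone function of $W_1$.

Since $E$ has no zero, $w_1,w_2$ are not both signed. At each end of the orbit interval, $T_2/T_1=t_2/t_1$ therefore tends to $0$ or $\infty$. If both energies tended to infinity at one end, matching their gamma tails would give $T_2/T_1\to1$. This leaves only positive, countermonotone variables.

*Case $c>0$.* Rescale $\Theta$ so that $c=1$, and define

$$H=\Theta-1=t_1+\tau_2=\tau_1+t_2 .$$

Then $EH=H$ and $E\tau_j=\tau_j$. We have $\tau_2=(1+t_1)(\theta_1-1)$, where $\theta_1-1$ is an ordinary ratio coordinate of some shape $a_2'$, independent of $X_1$. Let $w_2'$ be the corresponding positive or signed root of $\tau_2$. Then $(w_1,w_2')$ is a global coordinate system in which $E$ generates scaling. Its law is that of $(W_1/G^{a_1},W_2'/G^{a_2'})$, with $W_1,W_2',G$ independent. The same holds for $(w_1',w_2)$.

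Suppose $E$ has no zero. Then neither system has two signed variables. Their angles are monotone uniform parametrisations of the same orbit interval, so they agree up to orientation. Their total energies both equal $H$, whose law gives $a_1+a_2'=a_1'+a_2$. The change of coordinates is thus the map defining a twisted pair. It commutes with scaling by $1/G$, which gives (b).

Suppose $E$ has a zero. Then all four variables are signed. The change of coordinates is analytic at the origin and commutes with scaling. Its Taylor series gives $a_j'=a_j$ and

$$w_2=\sigma w_2'+\rho\,w_1^{a_2/a_1},\qquad w_1=\sigma'w_1'+\rho'w_2^{a_1/a_2},$$

where $\sigma\sigma'\neq0$ and a term is absent unless its exponent is an integer. Compare mixed monomials in $w_1,w_2$ in the identity $t_1+\tau_2=\tau_1+t_2$. They show that $\rho=0$ if and only if $\rho'=0$. In that case $|\sigma|=1$, and $W_1,W_2$ are independent.

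Otherwise, $a_1=a_2=1/n$ with $n$ even. The identity is then a nontrivial relation among the $n$th powers of at most four pairwise non-proportional linear forms. For $n\ge4$, these powers are linearly independent, by a Vandermonde determinant. So $n=2$, the map is orthogonal, and $(W_1,W_2)$ is a Gaussian cluster. ∎

Accordingly, a non-plain edge is called *Student* (for a Gaussian cluster), *twisted* or *countermonotone*. For ordinary factors, (9) allows us to write, in log coordinates,

$$v_{jk}=g_j+(1-g_j)\,b_{jk}(s_k-s_j),\qquad \hat N_j=(1-b_{jk})D_k. \tag{11}$$

If $c>0$, then $\hat N_j\tau_k=\tau_k$, so

$$1-b_{jk}=\frac{d\log(t_k/t_j)}{d\log(\tau_k/t_j)}. \tag{12}$$

In the countermonotone case, $b_{jk}=d\log T_k/d\log T_j$. As $T_j\to\infty$, both $b_{jk}$ and $\log(T_k/T_j)$ are asymptotic to $-T_j/a_k$. Hence $b_{jk}(s)\sim s$ as $s\to-\infty$.

**Lemma 8.** *(a) For a non-plain twisted or Student edge $12$, no relation*

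$$t_1^{\lambda_1}\tau_2^{\lambda_2'}=C\,\tau_1^{\lambda_1'}t_2^{\lambda_2},\qquad \lambda_1+\lambda_2'=\lambda_1'+\lambda_2,$$

*holds on an open set unless all exponents vanish. In particular, $b_{12}$ is nonconstant.*

*(b) The ends of a non-plain twisted edge can be labelled $j,k$ so that $k$ is positive and $b_{jk}(-\infty)\ne0$. For any plain or twisted edge with $k$ positive, this limit exists and is finite.*

*Proof.* For a Student edge, the four functions are squares of pairwise non-proportional linear forms, so they satisfy no such relation.

For a twisted edge, the shares $B=t_1/H$ and $B'=\tau_1/H$ are functions of the angle $p$. Their beta laws give

$$|dp|=C_1B^{a_1}(1-B)^{a_2'}|d\operatorname{logit}B|=C_2B'^{a_1'}(1-B')^{a_2}|d\operatorname{logit}B'|. \tag{13}$$

At a zero $p_0\in[0,1]$, a share of shape $a$ thus has logarithmic derivative asymptotic to $1/(a(p-p_0))$. If both variables of a system are positive, their shares vanish at opposite ends. If one is signed, its share vanishes at $p=1/2$, and the other share vanishes at both ends.

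If $w_j$ is signed, so is $w_j'$, because $\tau_j\to\infty$ at both ends of its line. If $w_1,w_2$ are positive, then $t_2/t_1$ runs monotonically between $0$ and $\infty$. Then $w_1',w_2'$ are not both signed, since that would make $t_2/t_1$ symmetric about $p=1/2$. Two cases remain.

*Matching signs.* Here $t_j/H$ and $\tau_j/H$ have the same zeros. When all four variables are positive, this follows from the range of $t_2/t_1$. Also $a_1'-a_1=a_2'-a_2\neq0$, since otherwise $B=B'$ and the edge is plain.

Take the logarithmic derivative of the supposed relation, which extends to all $p$. At the zeros it gives $\lambda_j/a_j=\lambda_j'/a_j'=:r_j$. The condition on the exponents gives $r_1=r_2$. If this number is nonzero, (13) yields $\operatorname{logit}B=C_3\operatorname{logit}B'+C_4$. Comparing at the zeros gives $C_3=a_1'/a_1=a_2/a_2'$. Since $a_1+a_2'=a_1'+a_2$, we get $C_3=1$, a contradiction.

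For (b), let $k$ be positive. By (12), $1-b_{jk}(-\infty)=a_k'/a_k\ne1$.

*Exactly one variable is signed,* say $w_2'$. At $p=1/2$ we get $\lambda_2'=0$. At the two ends we get $\lambda_1/a_1=\lambda_1'/a_1'=\lambda_2/a_2=:r$. Then $ra_1=r(a_1'+a_2)=r(a_1+a_2')$, so $r=0$.

For (b), formula (12) gives $b_{12}(-\infty)=a_1/a_2\ne0$ and $1-b_{21}(-\infty)=a_1'/a_1$.

In all cases, a constant $b_{12}$ would give a nontrivial relation, by (12). ∎

**Lemma 9.** *Let $jk$ be a countermonotone edge or a non-plain twisted edge. For every other factor $i$, the edges $ij$ and $ik$ are plain.*

*Proof.* By Lemma 7(a), we may assume that $i\ne0$ is ordinary. Use log coordinates.

Let $jk$ be countermonotone, with function $\Theta$. By Lemma 7(c), we can apply Lemma 7(a) conditionally on $X_j$. It gives $F_{0|ijk}=F_{0|jk}$, so $\xi_i\Theta=g_i\Theta$. Together with $\xi_j\Theta=g_j\Theta$ and $E\Theta=\Theta$, this yields

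$$b_{ij}\partial_j\Theta+b_{ik}\partial_k\Theta=0=\partial_j\Theta+b_{jk}\partial_k\Theta .$$

So $b_{ik}(x+y)=b_{ij}(x)b_{jk}(y)$. Unless $b_{ij}\equiv b_{ik}\equiv0$, this forces $b_{jk}(y)=Ce^{\lambda y}$, contradicting $b_{jk}(y)\sim y$. By Lemmas 7 and 8, an edge with $b\equiv0$ is plain.

Now let $jk$ be twisted, labelled as in Lemma 8(b). By the first part, neither $ij$ nor $ik$ is countermonotone. Since $k$ is positive, $ik$ is plain or twisted. So the limits $\lambda_l=b_{lk}(-\infty)$, $l=i,j$, are finite, and $\lambda_j\ne0$.

Let $Q_p(s_i,s_j)$ be the conditional $p$-quantile of $s_k$. It satisfies $\xi_lQ_p=v_{lk}(s_l,Q_p)$, and $Q_p\to-\infty$ locally uniformly as $p\to0$. On a small disc where $\Delta_{ij}\ne0$, the gradients of $Q_p$ therefore converge uniformly to a gradient. Take a potential of the limit and subtract $\log\Theta$, where $\Theta$ and $E$ now belong to the pair $ij$. We obtain a function $\Psi$ with

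$$\xi_l\Psi=\lambda_l(1-g_l),\qquad l=i,j.$$

By (10), $\xi_l(E\Psi)=-g_lE\Psi$. So $E\Psi=\mu/\Theta$ for a constant $\mu$. Comparing derivatives along $\xi_i$ and $E$ gives

$$\Psi=\lambda_i\log t_i+(\mu-\lambda_i)\log\tau_j-\mu\log\Theta+\text{const}.$$

The same holds with $i,j$ exchanged. Subtracting gives a nontrivial relation of the form in Lemma 8(a). Hence $ij$ is plain.

Insert $v_{ij}=g_i$, $v_{ji}=g_j$ and (11) into (4) and (5). Shift $s_i,s_j,s_k$ together to $-\infty$. Then $g_i,g_j$ and their derivatives tend to zero, leaving

$$b_{ik}(x)b_{jk}'(y)=b_{ik}'(x)b_{jk}(y).$$

If $b_{ik}\not\equiv0$, then $b_{jk}(y)=Ce^{\lambda y}$. Its finite nonzero limit at $-\infty$ makes it constant, contradicting Lemma 8(a). So $ik$ is plain. ∎

### A.5. Proofs of Theorem 3 and Corollaries 1 and 2

*Proof of Theorem 3.* Gaussian vectors are order-free, and so are gamma trees, by Theorem 2. Conversely, let $X$ be order-free.

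*Step 1: Every edge is basic or closes a triangle with two basic edges.*

Call adjacent factors *twins* if they have the same other neighbours. Suppose the graph is not complete. An edge between non-twins is basic, by Lemma 4(b). The class of twins of a factor is a clique, so it is not the whole graph. By connectedness, its members have a common neighbour outside it. This proves the claim.

Suppose the graph is complete. Then (b) or (c) holds. By Lemma 4(c) or by assumption, one factor is joined to all others by basic edges. In each ratio edge among these, its coordinate is strictly positive.

In both cases, the basic edges form a connected spanning subgraph. By Lemma 5, they all have the same type.

If they are Gaussian, Lemma 6 shows that every pair has a Gaussian copula. In normal scores, $M$ is constant and invertible, and (3) reads $M\nabla\log f=-x$. So the normal scores are jointly Gaussian. From now on, all basic edges are ratio edges.

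*Step 2: Cliques.*

Call a factor $j$ *internal* if it has two independent neighbours $i,k$. Such a factor has no twin $j'$. Otherwise, by Lemma 5(a), the edges from $i$ and from $k$ would define reciprocal ratio coordinates on $j$, and also on $j'$. Applying (9) from $i$ and from $k$ would give

$$(\partial_j+\partial_{j'})(1-v_{jj'})=-g_j(1-v_{jj'})=(1-g_j)(1-v_{jj'}).$$

Thus $v_{jj'}\equiv1$. Likewise $v_{j'j}\equiv1$, contradicting Lemma 1(a).

All edges at an internal factor are therefore basic. By Lemma 5, such a factor lies in exactly two maximal cliques, which meet only in that factor. Every other factor lies in one maximal clique. Let $\mathcal T$ be the connected graph whose nodes are the maximal cliques and whose edges are the internal factors.

Each maximal clique $K$ contains a factor that can serve as factor $0$ in Section A.4. For a complete graph, Step 1 provides it. Otherwise, some member of $K$ has a neighbour outside $K$ and is therefore internal.

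By Lemma 5, the basic edges inside $K$ define one ratio coordinate $t_j^K$ for each $j\in K$, with a common index $\nu_K$. If $j\in K\cap K'$, then $t_j^{K'}=1/t_j^K$. So $t_j^K$ has the law of $G_{K'}/G_K$, for independent gamma variables of shapes $\nu_{K'}$ and $\nu_K$.

*Step 3: Clusters.*

Fix $K$. By Lemma 9, each twisted or countermonotone non-plain edge is disjoint from all other non-plain edges. Let $A$ be the set of factors of $K$ that lie on Student edges, if there are any. These are signed factors of shape $1/2$, and every edge between them is Student or plain. Hence

$$v_{jk}=\frac{R_{jk}+w_jw_k}{1+w_j^2},\qquad j,k\in A,$$

for a symmetric matrix $R$ with unit diagonal. For the density $f_A$ of $w_A$, equation (3) becomes

$$(R+ww^\top)\nabla\log f_A=-(2\nu_K+|A|)\,w.$$

Suppose $R$ has a unit eigenvector $u$ with eigenvalue $-r^2$, where $r\ge0$. At $w=xu$ we get

$$(x^2-r^2)\,u^\top\nabla\log f_A=-(2\nu_K+|A|)x.$$

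This is impossible as $x\downarrow r$. So $R$ is positive definite, and it is the correlation matrix of a Gaussian cluster.

The non-internal factors of $K$ thus fall into groups with the bivariate laws of clusters or gauges. The gauges are the frozen factors and the countermonotone pairs. All other edges in $K$ are plain.

*Step 4: $\mathcal T$ is a tree, and there is at most one gauge.*

Take a path or cycle $K_0,j_1,K_1,\dots,j_n,K_n$ in $\mathcal T$, and put $s_l=\log t_{j_l}^{K_{l-1}}$. In this coordinate, $\xi_{j_l}$ moves $s_l$ at rate $1$. It moves the log coordinates of the other members of $K_{l-1}$ at rate $g=e^{s_l}/(1+e^{s_l})$. It moves those of the other members of $K_l$ at rate $g-1$, and moves nothing else. In particular,

$$\xi_{j_l}s_{l-1}=-g,\qquad \xi_{j_l}s_{l+1}=g-1.$$

For a cycle, every $\xi_{j_l}$ therefore annihilates $\sum_ls_l$. This contradicts Lemma 1(e) for the subvector $(X_{j_1},\dots,X_{j_n})$. So $\mathcal T$ is a tree.

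Suppose there are two gauges, at $K_0$ and $K_n$, where $n=0$ is allowed. Associate with them functions $\Theta$ and $\Theta'$. For a frozen factor take its ratio coordinate, and for a countermonotone pair take the function in the proof of Lemma 7. For every member $i$ of the gauge's clique, $\xi_i\log\Theta=g_i$ in that clique's log coordinates, and likewise for $\Theta'$. Hence the nonconstant function

$$\log\Theta-\log\Theta'-\sum_ls_l$$

is annihilated by all fields of the subvector formed by the two gauges and the path. This again contradicts Lemma 1(e).

*Step 5: Identification.*

Build the gamma tree on $\mathcal T$ with the shapes $\nu_K$, the clusters and the gauge found above. Two factors in a common clique have the same joint law in this tree as in $X$, in the chosen coordinates. Any other two factors are independent in both. The gamma tree is regular and order-free by Theorem 2. By the last statement of Theorem 1, the two laws coincide. ∎

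*Proof of Corollary 1.* Subvectors of Gaussian vectors are Gaussian, and connected subvectors of gamma trees are gamma trees. One direction thus follows from Theorem 3(a).

Conversely, extend a Gaussian vector by a factor that has a small nonzero correlation with $X_1$ only. Extend a gamma tree by attaching a path of two new edges at a node that some factor involves. The outer new edge is independent of all the original factors. ∎

*Proof of Corollary 2.* The listed vectors are Gaussian or equivalent to gamma trees, so they are order-free.

Conversely, suppose the vector is order-free, and label $Z$ as factor $0$. By (4), $v_{jk}=v_{j0}v_{0k}\not\equiv0$, so the graph is complete. Theorem 3(b) applies. In the non-Gaussian case there is a single clique, and $Z$ is frozen by Lemma 4(c). It is therefore the gauge. The numerators are independent because the $X_j$ are conditionally independent given $Z$. ∎
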